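# The Projection-Free $O(\epsilon^{-2})$ Rate for Nonsmooth Stochastic Saddle-Point Problems Almost Characterizes Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang-Tran and Shafiee solve nonsmooth convex-concave problems to accuracy $\epsilon$ with $O(\epsilon^{-2})$ stochastic subgradients and linear minimizations, measuring radii and subgradients in a Euclidean norm. We ask in which other norms this is possible with a dimension-free constant, for any method that outputs a convex combination of its starting point and linear minimizers.

We show that such a guarantee forces a norm on $\mathbb R^n$ to be within a factor $O(\log n)$ of a Euclidean one. For symmetric norms and unitarily invariant matrix norms, the factor is $O(1)$. For absolute norms we find the exact condition. With exact subgradients, the rate is attainable if and only if every sum of $k$ disjointly supported unit vectors has norm $\Theta(\sqrt k)$. With stochastic subgradients, it is attainable if and only if the norm is also 2-concave. Both conditions hold for a family of Tsirelson norms whose distance from Euclidean norms is unbounded. Our upper bounds count oracle calls and do not bound arithmetic cost.

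## 1 Introduction

Mirror descent carries the $O(\epsilon^{-2})$ complexity of the projected stochastic subgradient method to many non-Euclidean norms, including $\ell_p$ for $1<p\le2$ [5, 6]. A linear minimization oracle (LMO) refers to no norm at all. Yet the projection-free methods that reach this complexity for general nonsmooth objectives are analyzed in Euclidean norms [1, 2, 3].

We examine this restriction for the problem
$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y).$$
Giang-Tran and Shafiee [1] obtain an expected saddle gap of $O(GR/\sqrt T)$ from $T$ stochastic subgradients and $T$ LMO calls per domain. Here $G$ and $R$ are Euclidean bounds on subgradients and radii.

For a normed space $E$, let $\mathsf C_{\rm st}(E)$ be the best constant that any LMO method achieves in this bound, when $R$ is measured in $E$ and $G$ in its dual. Let $\mathsf C_{\rm ex}(E)$ be the same constant for exact subgradients. Section 3 gives formal definitions. Write $d(E)$ for the least $D$ such that $|x|\le\|x\|\le D|x|$ for some Euclidean norm $|\cdot|$. Applying [1] in that norm gives
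$$\mathsf C_{\rm ex}(E)\le \mathsf C_{\rm st}(E)\le 40\,d(E).\tag{1}$$

There is a reason to expect no other dimension-free cases. The analysis in [1] can be read as two regret bounds, one for an auxiliary point and one for a multiplier in the dual space. If both spaces admit regret $O(\sqrt T)$ against arbitrary bounded linear losses, both have type 2. Kwapień's theorem [14] then bounds $d(E)$. We show that this expectation is nearly correct, and identify exactly where it fails among absolute norms.

### 1.1 Contributions

A norm is *absolute* if $|x_i|\le|y_i|$ for all $i$ implies $\|x\|\le\|y\|$. For such a norm, let $H(E)$ be the least $H$ such that
$$\frac{\sqrt k}{H}\le\Big\|\sum_{j=1}^k u_j\Big\|\le H\sqrt k$$
for all $k$ and all disjointly supported unit vectors $u_1,\dots,u_k$. Its *2-concavity constant* $Q(E)$ is the least $Q$ such that
$$\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le Q\,\Big\|\Big(\sum_j x_j^2\Big)^{1/2}\Big\|$$
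for all finite families $(x_j)$. Powers of vectors are taken coordinatewise.

⋄ **A characterization for absolute norms.** With universal constants $c,C>0$, we prove
$$cH\le 1+\mathsf C_{\rm ex}\le CH^{18},\qquad c(H+Q)\le 1+\mathsf C_{\rm st}\le C(H^{18}+HQ).$$
The lower bounds allow randomized methods.

⋄ **A lower bound for every norm.** Every norm on $\mathbb R^n$ satisfies $d(E)\le C(1+\mathsf C_{\rm st})^2\log(2n)$. For symmetric norms and unitarily invariant matrix norms, $d(E)$ is bounded by a polynomial in $\mathsf C_{\rm ex}$ alone. In these classes the Euclidean hypothesis of [1] is necessary, up to equivalence of norms.

⋄ **Non-Euclidean examples.** We exhibit norms with $\mathsf C_{\rm st}=O(1)$ and $d(E)\to\infty$. Neither (1) nor a pair of worst-case regret bounds can give this rate. For their duals, $\mathsf C_{\rm ex}=O(1)$ but $\mathsf C_{\rm st}\to\infty$.

⋄ **Methods that attain the rate.** Our algorithms make one call to each oracle per iteration. They use a learner that needs a worst-case regret bound only after polylogarithmically many coordinates are removed.

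We do not obtain an exact characterization for arbitrary norms, and we have not optimized the exponent 18.

### 1.2 Related Works

**Nonsmooth Projection-Free Methods.** The Euclidean $O(\epsilon^{-2})$ rate for minimization is due to Thekumparampil et al. [3], who point out that their results are limited to the Euclidean norm. Asgari and Neely [2] obtain it by a variable splitting, which [1] extends to saddle-point problems. We keep that splitting. Halbey, Welzel and Pokutta [9] combine it with the accuracy certificates of [8] to get logarithmic dependence on $1/\epsilon$ in fixed dimension. Algorithm 2 recovers its output in the same way.

**Norms and Oracle Complexity.** Regret is governed by martingale type [10], and LMO methods are limited by approximate Carathéodory bounds [4, 13]. Bullins et al. [11] improve on regret-based rates when the domain and the Lipschitz condition use different norms. They charge the comparator the maximum of the observed affine losses, which is related to the one-sided condition in Proposition 1. Our hard instances adapt standard ones [4, 5, 12]. Our main point is that, for absolute norms, the obstructions they expose are the only ones.

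**Weak Hilbert Spaces.** Pisier [15] introduced weak Hilbert spaces and characterized them by the determinant condition in Theorem 3. Nielsen and Tomczak-Jaegermann [16] showed that a Banach lattice is weak Hilbert exactly when $H$ is finite. They also showed that it is then locally Euclidean away from a few coordinates. Lemma A.2 is a finite-dimensional form of their structure theory, which we prove with explicit dependence on $H$. Our example is Johnson's modified Tsirelson space, 2-convexified [17]. Johnson and Naor [18] used this space to show that the Johnson–Lindenstrauss lemma almost characterizes Hilbert space, and our results parallel theirs. We know of no earlier link between weak Hilbert spaces and projection-free complexity.

**Online Learning.** Algorithm 1 combines sequential Rademacher relaxations [19], the Prod update [20] and optimistic weights [22]. As in MetaGrad [21], each expert is trained on the surrogate used to weight it.

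### 1.3 Notation and Outline

The space $E=(\mathbb R^n,\|\cdot\|)$ has unit ball $B$. Its dual $E^*$ has norm $\|\cdot\|_*$ and ball $B_*$. Products of spaces carry the maximum norm, and $\|(x,y)\|_+=\|x\|+\|y\|$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. "Disjoint" means disjointly supported. The symbols $\sigma_i$ and $\gamma_i$ denote independent uniform signs and standard Gaussians. Universal constants $c,C$ may change between lines. The oracle $\mathrm{LMO}_{\mathcal U}(v)$ returns a minimizer of $\langle v,\cdot\rangle$ over $\mathcal U$.

Sections 2 and 3 give the algorithms and their guarantees. Section 4 gives the lower bounds and Section 5 the examples. Proofs are in Appendix A.

## 2 Proposed Algorithms

We use the assumptions of [1] with the unit ball as enclosing set, after translation and scaling.

**Assumption 1.** The sets $\mathcal X,\mathcal Y\subseteq B$ are compact and convex and contain the starting point $0$. The function $f$ is convex-concave on $B\times B$.

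**Assumption 2.** At any $(x,y)\in B\times B$, the oracle $\mathcal O_f$ returns $g=(g^{\rm x},g^{\rm y})$. Conditionally on the past, the means of $g^{\rm x}$ and $g^{\rm y}$ are subgradients of $f(\cdot,y)$ at $x$ and of $-f(x,\cdot)$ at $y$, and $\mathbb E\|g^{\rm x}\|_*^2,\ \mathbb E\|g^{\rm y}\|_*^2\le1$. The oracle is *exact* if it has no noise.

Put $\mathcal Z=\mathcal X\times\mathcal Y$. One call to $\mathrm{LMO}_{\mathcal Z}$ is one call on each domain.

Both methods use a learner for the following game on a space $F$ with an absolute norm and unit ball $B_F$. In round $t$, the learner sees $b_t\in B_{F^*}$, plays $w_t\in B_F$, and then sees $a_t\in B_{F^*}$.

Fix a set $I$ of coordinates. Let $\Theta$ consist of the points of $B_F$ supported on $I$ whose $i$th coordinate is an integer multiple of $1/(|I|T\|e_i\|_F)$. If $I$ is empty, let $\Theta=\{0\}$. Each $\theta\in\Theta$ is an expert that plays in the slice $K_\theta=\{w\in B_F:w_I=\theta\}$, using the potentials
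$$U_T^\theta(s)=\max_{w\in K_\theta}\langle s,w\rangle,\qquad U^\theta_{t-1}(s)=\max_{a\in B_{F^*}}\frac{U^\theta_t(s+2a)+U^\theta_t(s-2a)}2 .$$

> **Algorithm 1: One-sided learner.** Start with $W_0^\theta=1$ and $s_0^\theta=0$. For $t=1,\dots,T$:
>
> 1. Choose $w_t^\theta\in\partial U_t^\theta(s_{t-1}^\theta)$ for each $\theta$.
> 2. Receive $b_t$. Set $q_t(\theta)\propto W_{t-1}^\theta e^{-\langle b_t,w_t^\theta\rangle/8}$ and play $w_t=\sum_\theta q_t(\theta)w_t^\theta$.
> 3. Receive $a_t$. Define $\phi_t(w)=\frac18\langle b_t,w_t-w\rangle+\log\big(1+\frac14\langle a_t,w_t-w\rangle\big)$.
> 4. Set $W_t^\theta=W_{t-1}^\theta e^{\phi_t(w_t^\theta)}$ and $s_t^\theta=s_{t-1}^\theta+\nabla\phi_t(w_t^\theta)$.

For a set $S$ of coordinates, define the sequential Rademacher complexity
$$\mathfrak R_T(F,S)=\sup\ \mathbb E\Big\|\sum_{t=1}^T\sigma_t\,a_t(\sigma_1,\dots,\sigma_{t-1})\Big\|_{F^*}.$$
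The supremum is over functions $a_t$ whose values lie in $B_{F^*}$ and are supported on $S$.

**Proposition 1.** *Algorithm 1 plays in $B_F$. If $w\in B_F$ satisfies $\langle a_t,w_t-w\rangle\ge0$ for all $t$, then*
$$\sum_{t=1}^T\langle a_t+b_t,w_t-w\rangle\le\Lambda:=8\big(1+|I|\log(2|I|T+1)+2\mathfrak R_T(F,I^c)\big).$$

The geometry of the coordinates in $I$ does not enter this bound. The next proposition shows that a small $I$ is enough.

**Proposition 2.** *Let $E$ have an absolute norm, and let $F$ be a product of at most four factors from $E,E^*,\mathbb R$. For every $T$ there is a set $I$ with*
$$|I|\le C\log^6(2T),\qquad \mathfrak R_T(F,I^c)\le CH(E)^{18}\sqrt T.$$
*In particular, $\Lambda\le CH(E)^{18}\sqrt T$.*

Both algorithms use this choice of $I$. With exact subgradients, one learner controls the auxiliary point and the multiplier together.

> **Algorithm 2: Exact LMO-LMO.** Run Algorithm 1 on $F=E\times E\times E^*\times E^*$ with $b_t=0$. For $t=1,\dots,T$:
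>
> 1. Obtain $w_t=(z_t,\lambda_t)\in B^2\times B_*^2$.
> 2. Compute $g_t=\mathcal O_f(z_t)$ and $p_t=\mathrm{LMO}_{\mathcal Z}(-\lambda_t)$.
> 3. Send $a_t=\frac18(g_t+\lambda_t,\ p_t-z_t)$.
>
> Choose a probability vector $\pi$ minimizing $\max_{w\in B_F}\sum_t\pi_t\langle a_t,w_t-w\rangle$. Output $\hat z=\sum_t\pi_tp_t$.

Noise destroys the one-sided condition for the auxiliary point, so the stochastic method needs a regularizer.

**Lemma 1.** *If $E$ has an absolute norm, there is a continuous function $\omega:B\to[0,\Omega]$ that is 1-strongly convex with respect to $\|\cdot\|$, where $\Omega=CH(E)^2Q(E)^2$.*

The multiplier can still use Algorithm 1. It sees the auxiliary point in advance, and each LMO answer gives it a noiseless cut. For $w=(\lambda,s)\in B_*^2\times[-1,1]$, write $\ell_w(z)=\langle\lambda,z\rangle-2s$.

> **Algorithm 3: Stochastic LMO-LMO.** Run Algorithm 1 on $F=E^*\times E^*\times\mathbb R$, and put $\eta=\sqrt{\Omega/T}$. For $t=1,\dots,T$:
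>
> 1. Let $z_t$ minimize $\eta\sum_{j<t}\langle g_j+\lambda_j,z\rangle+\omega(x)+\omega(y)$ over $z=(x,y)\in B^2$.
> 2. Send $b_t=-\frac14(z_t,-2)$ and obtain $w_t=(\lambda_t,s_t)$.
> 3. Compute $g_t=\mathcal O_f(z_t)$ and $p_t=\mathrm{LMO}_{\mathcal Z}(-\lambda_t)$.
> 4. Send $a_t=\frac14(p_t,-2)$ if $\ell_{w_t}(p_t)>0$, and $a_t=0$ otherwise.
>
> Output a point $\hat z$ of $P=\operatorname{conv}\{p_1,\dots,p_T\}$ nearest to $\bar z=\frac1T\sum_tz_t$ in $\|\cdot\|_+$.

## 3 Convergence Guarantees

A *$T$-step method* knows $E$ and makes at most $T$ adaptive calls to each of $\mathcal O_f$, $\mathrm{LMO}_{\mathcal X}$ and $\mathrm{LMO}_{\mathcal Y}$. It may randomize. As in the generic LMO-LMO model of [1], each block of its output lies in the convex hull of $0$ and the corresponding LMO answers. Define
$$\operatorname{gap}(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y),$$
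$$\mathsf C_{\rm st}(E)=\sup_{T\ge1}\ \sqrt T\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{gap}(\hat z).$$
An instance satisfies Assumptions 1 and 2 and specifies its oracles, including tie-breaking. Restricting to exact oracles defines $\mathsf C_{\rm ex}(E)$. The expectation is the strong saddle gap of [1].

**Theorem 1.** *Let $E$ have an absolute norm, and suppose Assumptions 1 and 2 hold.*

*(i) With an exact oracle, Algorithm 2 gives $\operatorname{gap}(\hat z)\le CH(E)^{18}/\sqrt T$.*

*(ii) Algorithm 3 gives $\mathbb E\operatorname{gap}(\hat z)\le C\big(H(E)^{18}+H(E)Q(E)\big)/\sqrt T$.*

For general radii and subgradient bounds, multiply the right-hand sides by $\max\{G_{\rm x}R_{\mathcal X},G_{\rm y}R_{\mathcal Y}\}$. Restarting with doubled horizons gives anytime versions at a constant-factor cost.

Unlike (1), these bounds do not involve the distance to a Euclidean norm. The price is internal computation: we do not claim that the experts or their potentials can be evaluated efficiently.

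## 4 Lower Bounds

The conditions in Theorem 1 are necessary for all methods in the model.

**Theorem 2.** *If $E$ has an absolute norm, then*
$$H(E)\le12\,\mathsf C_{\rm ex}(E)+2,\qquad Q(E)\le14\,\mathsf C_{\rm st}(E)+4 .$$

Each oracle accounts for one condition. The LMO forces sums of $k$ disjoint unit vectors to have norm $O(\sqrt k)$. The subgradient oracle forces them to have norm $\Omega(\sqrt k)$. Noise forces 2-concavity. Combining Theorems 1 and 2 gives the characterization.

**Corollary 1.** *On any family of finite-dimensional spaces with absolute norms, $\mathsf C_{\rm ex}$ is bounded if and only if $H$ is bounded. Likewise, $\mathsf C_{\rm st}$ is bounded if and only if $H$ and $Q$ are both bounded.*

For a general norm, the stochastic guarantee implies Pisier's weak Hilbert condition.

**Theorem 3.** *Let $E$ be any $n$-dimensional normed space. For all $k$, all $x_1,\dots,x_k\in B$ and all $g_1,\dots,g_k\in B_*$,*
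$$\big|\det(\langle g_i,x_j\rangle)\big|^{1/k}\le C(1+\mathsf C_{\rm st}(E))^2 .$$
*Consequently, $d(E)\le C(1+\mathsf C_{\rm st}(E))^2\log(2n)$.*

All our hard instances have $\mathcal Y=\{0\}$. The lower bounds therefore also hold when projections onto $\mathcal Y$ are available.

## 5 Examples

**Symmetric and Unitarily Invariant Norms.** A norm is *symmetric* if it is absolute and invariant under permutations of the coordinates.

**Theorem 4.** *Suppose $E$ has a symmetric norm with $\|e_1\|=1$, and put $K=C(1+\mathsf C_{\rm ex}(E))^7$. Then $K^{-1}\|x\|_2\le\|x\|\le K\|x\|_2$ for all $x$. The same holds for a unitarily invariant norm on $n\times n$ matrices with $\|e_1e_1^\top\|=1$, with the Frobenius norm in place of $\|\cdot\|_2$.*

*For $\ell_p^n$ and for the Schatten $p$-norm on $n\times n$ matrices, $1\le p\le\infty$, both $1+\mathsf C_{\rm ex}$ and $1+\mathsf C_{\rm st}$ are $\Theta(n^{|1/p-1/2|})$.*

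For example, if radii are measured in the nuclear norm and subgradients in the spectral norm, the best constant has order $\sqrt n$. Running the method of [1] in the Frobenius norm already attains it.

**Tsirelson Norms.** On finitely supported sequences, put $\nu_0(x)=\|x\|_\infty$ and
$$\nu_{r+1}(x)=\max\Big\{\|x\|_\infty,\ \tfrac12\max\sum_{j=1}^m\nu_r(x_{S_j})\Big\}.$$
The inner maximum is over $m\ge1$ and disjoint sets $S_1,\dots,S_m\subseteq\{m,m+1,\dots\}$. Let $\nu=\lim_r\nu_r$, and let $\mathcal T_n$ be $\mathbb R^n$ with the norm $N(x)=\nu(x^2)^{1/2}$.

**Theorem 5.** *(i) The constants $\mathsf C_{\rm st}(\mathcal T_n^*)$ are bounded, although $d(\mathcal T_n^*)\to\infty$.*

*(ii) The constants $\mathsf C_{\rm ex}(\mathcal T_n)$ are bounded, although $\mathsf C_{\rm st}(\mathcal T_n)\to\infty$.*

Thus neither inequality in (1) can be reversed, even up to an arbitrary function. The divergence is necessarily slow, by Theorem 3.

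## Appendix A: Proofs

### A.1 Proof of Proposition 1

*The experts.* Fix $\theta$ and omit it from $U_t$ and $s_t$. By backward induction, $U_t$ is finite and convex, and $U_t(s+h)\le U_t(s)+U_T(h)$. Its subgradients therefore lie in $K_\theta$. Hence $w_t\in B_F$.

On $B_F$, the argument of the logarithm in $\phi_t$ lies in $[1/2,3/2]$. So $\phi_t$ is concave there, and its gradient has dual norm at most $1/8+1/2<1$. Put $c_t=\nabla\phi_t(w_t^\theta)$. Convexity and the subgradient inequality give
$$\begin{aligned}U_t(s_t)&\le\tfrac12U_t(s_{t-1}+2c_t)+\tfrac12U_t(s_{t-1})\\&\le\tfrac12U_t(s_{t-1}+2c_t)+\tfrac12U_t(s_{t-1}-2c_t)+\langle c_t,w_t^\theta\rangle\\&\le U_{t-1}(s_{t-1})+\langle c_t,w_t^\theta\rangle .\end{aligned}$$
Unrolling the definition shows that
$$U_0(0)=2\sup\ \mathbb E\max_{w\in K_\theta}\Big\langle\sum_t\sigma_ta_t,w\Big\rangle\le2\mathfrak R_T(F,I^c).$$
The inequality holds because $w_I=\theta$ is fixed, so its contribution has mean zero. Summing over $t$ and using concavity, we obtain
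$$\sum_t\phi_t(w')\le\sum_t\phi_t(w_t^\theta)+2\mathfrak R_T(F,I^c)\qquad\text{for all }w'\in K_\theta.\tag{2}$$

*The weights.* Let $Z_t$ be the normalizing constant of $q_t$. Since $w_t$ is the mean of the experts under $q_t$, the factor $1+\frac14\langle a_t,w_t-w_t^\theta\rangle$ has mean one. By Jensen's inequality,
$$\sum_\theta W_t^\theta=Z_te^{\langle b_t,w_t\rangle/8}\le Z_t\sum_\theta q_t(\theta)e^{\langle b_t,w_t^\theta\rangle/8}=\sum_\theta W_{t-1}^\theta .$$
Therefore every expert satisfies
$$\sum_t\phi_t(w_t^\theta)\le\log|\Theta|\le|I|\log(2|I|T+1).\tag{3}$$

*The comparator.* Round the coordinates of $w$ in $I$ toward zero onto the grid. The norm is absolute, so the resulting point $w'$ belongs to some $K_\theta$. Also $\|w-w'\|_F\le1/T$. Now (2) and (3) give $\sum_t\phi_t(w)\le\Lambda/8$.

Finally, $\log(1+r/4)\ge r/8$ for $r\in[0,2]$. The hypothesis on $w$ thus gives $\phi_t(w)\ge\frac18\langle a_t+b_t,w_t-w\rangle$. ∎

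### A.2 Proof of Proposition 2

Write $H=H(E)$. By monotonicity of the norm, disjoint vectors $u_1,\dots,u_k$ with norms in $[\alpha,\beta]$ satisfy
$$\alpha\sqrt k/H\le\Big\|\sum_ju_j\Big\|\le\beta H\sqrt k.\tag{4}$$

**Lemma A.1.** $H(E^*)\le2H(E)$.

*Proof.* Let $g_1,\dots,g_k$ be disjoint unit vectors of $E^*$ with supports $S_j$. Choose unit vectors $u_j$ supported on $S_j$ with $\langle g_j,u_j\rangle=1$. Testing against $\sum_ju_j$ gives $\|\sum_jg_j\|_*\ge\sqrt k/H$.

For $x\in B$, (4) bounds the $j$th largest of the numbers $\|x_{S_i}\|$ by $H/\sqrt j$. Hence $\langle\sum_jg_j,x\rangle\le2H\sqrt k$. ∎

Let $\kappa_S(m)$ be the least $\kappa\ge1$ such that
$$\kappa^{-1}\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\Big\|\sum_ju_j\Big\|\le\kappa\Big(\sum_j\|u_j\|^2\Big)^{1/2}$$
for all families of at most $m$ disjoint vectors supported on $S$.

**Lemma A.2.** *For every integer $m\ge1$:*

*(i) $\kappa_S(2^m)\le3H\kappa_S(m)$ for every $S$.*

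*(ii) There is a set $I$ with $|I|\le2^{15}m^6$ and $\kappa_{I^c}(m)\le22H^6$.*

*Proof of (i).* Scale so that $\max_j\|u_j\|=1$, and put $\rho^2=\sum_j\|u_j\|^2\ge1$. For $l=1,\dots,m$, group the vectors with norms in $(2^{-l},2^{1-l}]$. By (4), the norm of each group's sum is within a factor $2H$ of the root of its sum of squared norms.

The ungrouped vectors have total norm at most $1$ and total squared norm at most $1/2$. Applying $\kappa=\kappa_S(m)$ to the group sums gives
$$\frac{\rho}{2\sqrt2H\kappa}\le\Big\|\sum_ju_j\Big\|\le2H\kappa\rho+1\le3H\kappa\rho .$$

*Proof of (ii).* We always have $\kappa_S(m)\le\sqrt m$, so we may assume $H^2\le m$. Rescale the coordinates so that $\|e_i\|=1$. Put $s=16m^3$ and $M=64s$.

*Step 1: sums of many sparse vectors.* Let $x$ be a sum of $M$ disjoint vectors, each with at most $s$ nonzero entries and Euclidean norm one. We claim that
$$\sqrt M/(3H^2)\le\|x\|\le3H^2\sqrt M.\tag{5}$$
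Let $L=\lceil\log_2(sM)\rceil$, so that $8L+2\le M$. For $l=1,\dots,L$, divide the coordinates with $|x_i|\in(2^{-l},2^{1-l}]$ into full groups of size $4^l$ and at most one smaller group.

By (4), a full group has norm in $[1/H,2H]$. Its squared Euclidean norm lies in $[1,4]$. A smaller group obeys the same upper bounds. The remaining coordinates have $\ell_1$-norm at most one.

If there are $k$ full groups, then $k\le M\le4k+4L+1$. Hence $k\ge M/8$, and there are at most $2M$ pieces in total. Applying (4) to the full groups, and then to all pieces, proves (5).

*Step 2: choosing $I$.* Call an $s$-sparse vector $v$ with $\|v\|_2=1$ *large* if $\|v\|>3H^3$, and *small* if $\|v\|<1/(3H^3)$. By (4) and (5), there cannot be $M$ disjoint large vectors or $M$ disjoint small vectors.

Take a maximal disjoint family of vectors that are large or small, and let $I$ be the union of their supports. Then $|I|\le2Ms=2^{15}m^6$. By maximality, every $s$-sparse $v$ supported on $I^c$ satisfies
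$$\|v\|_2/(3H^3)\le\|v\|\le3H^3\|v\|_2.\tag{6}$$

*Step 3: general vectors.* Let $u_1,\dots,u_m$ be disjoint and supported on $I^c$, with $\sum_j\|u_j\|^2=1$. Put $\delta=1/(4H\sqrt m)$. Split $u_j=p_j+q_j$, where $p_j$ contains the entries of magnitude greater than $\delta$. Let $u,p,q$ be the sums over $j$, and put
$$\rho_p^2=\sum_j\|p_j\|^2,\qquad\rho_q^2=\sum_j\|q_j\|^2.$$

By (4), $p_j$ has at most $H^2\|u_j\|^2/\delta^2$ nonzero entries. So $p$ has at most $16H^4m\le s$. Applying (6) to $p$ and to each $p_j$ shows that $\|p\|$ and $\rho_p$ are within a factor $9H^6$.

Cut $q_j$ greedily into $k_j$ disjoint pieces with norms in $(\delta,2\delta]$ and a remainder of norm at most $\delta$. Let $k=\sum_jk_j$. By (4), both $\|q\|$ and $\rho_q$ lie in
$$\big[\delta\sqrt k/H,\ 2\delta H\sqrt{k+m}\,\big].$$
So each is at most $2H^2$ times the other, plus $1/2$. Since $\rho_p,\rho_q\le1$ and $\|p\|,\|q\|\le\|u\|$, we get
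$$\|u\|\le9H^6+2H^2+\tfrac12,\qquad 1\le\rho_p+\rho_q\le(9H^6+2H^2)\|u\|+\tfrac12 .$$
These inequalities give $\kappa_{I^c}(m)\le22H^6$. ∎

*Proof of Proposition 2.* We first treat $F=E^*$, whose loss vectors lie in $B$. Take $I$ from Lemma A.2(ii) with $m=\lceil\log_2(2T)\rceil$. Three applications of part (i) give
$$\kappa:=\kappa_{I^c}\big(2^{2^{2T}}\big)\le(3H)^3\cdot22H^6=594H^9 .$$

Consider functions $a_t$ in the definition of $\mathfrak R_T(F,I^c)$, and list their values as $a^1,\dots,a^k$, where $k=2^T-1$. We use the standard approximation of these vectors inside a span of disjoint vectors. Put $h=\sum_j|a^j|$, so that $\|h\|\le k$. On the support of $h$, round each ratio $a^j_i/h_i$ toward zero to a multiple of $1/(kT)$. Multiplying back by $h_i$ gives vectors $\tilde a^j\in B$ with $\|a^j-\tilde a^j\|\le1/T$.

Partition the support of $h$ into cells $S_l$ according to the $k$ rounded ratios. There are at most $(2kT+1)^k\le2^{2^{2T}}$ cells. Every $\tilde a^j$ lies in the span of the vectors $h_{S_l}$. On this span, $|x|=(\sum_l\|x_{S_l}\|^2)^{1/2}$ is a Euclidean norm within a factor $\kappa$ of $\|\cdot\|$. Martingale differences are orthogonal in a Euclidean norm, so
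$$\mathbb E\Big\|\sum_t\sigma_ta_t\Big\|\le1+\kappa\Big(\sum_t\mathbb E|\tilde a_t|^2\Big)^{1/2}\le1+\kappa^2\sqrt T .$$

Lemma A.1 gives the case $F=E$, and the case $F=\mathbb R$ is immediate. For a product, take the union of the sets $I$. Its dual norm is the sum of the dual norms, so $\mathfrak R_T$ is at most the sum over the factors. ∎

### A.3 Proof of Lemma 1

Let $u_j$ be disjoint vectors, sorted by decreasing norm, with $\sum_j\|u_j\|^{3/2}=1$. Then $\|u_j\|\le j^{-2/3}$. Applying (4) on each range $2^l\le j<2^{l+1}$ gives
$$\Big\|\sum_ju_j\Big\|\le H\sum_{l\ge0}2^{-l/6}\le10H .$$
Thus $E$ has an upper $3/2$-estimate with constant $10H$. We use three classical facts about lattice norms.

1. An upper $3/2$-estimate with constant $M$ implies $4/3$-convexity with constant $CM$ [23, Theorem 1.f.7]. This means that $\|(\sum_j|x_j|^{4/3})^{3/4}\|\le CM(\sum_j\|x_j\|^{4/3})^{3/4}$ for all finite families.
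2. A lattice norm with $4/3$-convexity constant $M'$ and 2-concavity constant $Q$ is within a factor $M'Q$ of a lattice norm for which both constants equal one [23, Proposition 1.d.8 and its proof].
3. If both constants equal one, the modulus of convexity at $t$ is at least $ct^2$ [23, Theorem 1.f.1]. Equivalently, the squared norm is strongly convex with a universal modulus [24].

We obtain a norm $|\cdot|$ with $\|x\|\le|x|\le CHQ\|x\|$ whose square is $c$-strongly convex with respect to $|\cdot|$. A universal multiple of $|\cdot|^2$ is the required $\omega$. ∎

### A.4 Proof of Theorem 1

Let $\bar g_t$ be the conditional mean of $g_t$. For $z_t=(x_t,y_t)$ and $z=(x,y)$, the subgradient inequalities give
$$f(x_t,y)-f(x,y_t)\le\langle\bar g_t,z_t-z\rangle.$$
Assumption 2 also makes $f$ 1-Lipschitz in each block. Hence, for any probability vector $\pi$, with $\bar z=\sum_t\pi_tz_t$, and any $\hat z\in\mathcal Z$,
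$$\operatorname{gap}(\hat z)\le\max_{z\in\mathcal Z}\sum_t\pi_t\langle\bar g_t,z_t-z\rangle+\|\bar z-\hat z\|_+ .\tag{7}$$
In both algorithms, the choice of $p_t$ gives
$$\langle\lambda_t,p_t-z\rangle\ge0\qquad\text{for all }z\in\mathcal Z.\tag{8}$$

*Part (i).* For $w=(z,\lambda)\in B_F$, put
$$r_t(w)=8\langle a_t,w_t-w\rangle=\langle g_t,z_t-z\rangle+\langle\lambda_t,p_t-z\rangle+\langle\lambda,z_t-p_t\rangle .$$
Every $w$ satisfies $\min_tr_t(w)\le8\Lambda/T$. This is trivial if the minimum is negative, and follows from Proposition 1 otherwise. By the minimax theorem, the chosen $\pi$ satisfies $\sum_t\pi_tr_t(w)\le8\Lambda/T$ for all $w\in B_F$.

Use (8), and maximize over $z\in\mathcal Z$ and $\lambda\in B_*^2$. This bounds the right-hand side of (7) by $8\Lambda/T$. Proposition 2 completes the proof.

*Part (ii).* For $\lambda\in B_*^2$, let $s=\frac12\max_{p\in P}\langle\lambda,p\rangle\in[-1,1]$ and $w=(\lambda,s)$. Then $\ell_w(p_t)\le0$ for all $t$. Consequently,
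$$4\langle a_t,w_t-w\rangle\ge\max\{0,\ell_{w_t}(p_t)\},\qquad4\langle b_t,w_t-w\rangle=\ell_w(z_t)-\ell_{w_t}(z_t).$$
Proposition 1 applies on every sample path and gives
$$T\ell_w(\bar z)+\sum_t\langle\lambda_t,p_t-z_t\rangle\le4\Lambda .$$
The maximum of $\ell_w(\bar z)$ over $\lambda$ is the distance from $\bar z$ to $P$, namely $\|\bar z-\hat z\|_+$. Combining this with (7) and (8),
$$T\operatorname{gap}(\hat z)\le4\Lambda+\max_{z\in\mathcal Z}\sum_t\langle\bar g_t+\lambda_t,z_t-z\rangle .\tag{9}$$

On each block, dual averaging with loss vectors $h_t$ has regret at most $\Omega/\eta+\frac\eta2\sum_t\|h_t\|_*^2$ [7]. Each block of $g_t+\lambda_t$ has second moment at most $4$. Hence
$$\mathbb E\max_{z\in B^2}\sum_t\langle g_t+\lambda_t,z_t-z\rangle\le6\sqrt{\Omega T}.$$

We treat the noise $\xi_t=\bar g_t-g_t$ as in [6]. Let $z_t'$ be the dual averaging iterates for the losses $\xi_t$. Their expected regret is also at most $6\sqrt{\Omega T}$. Moreover $\mathbb E\langle\xi_t,z_t-z'_t\rangle=0$, since both points are determined before $g_t$ is drawn.

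The expectation of (9) is therefore at most $4\Lambda+12\sqrt{\Omega T}$. Proposition 2 and Lemma 1 finish the proof. ∎

### A.5 Proof of Theorem 2

The next two lemmas hold for every norm. All instances have $\mathcal Y=\{0\}$, so the gap is the suboptimality of $\hat x$.

**Lemma A.3.** *For $x_1,\dots,x_k\in B$ and $t\in\mathbb R^k$, there is $v\in\mathbb Z^k$ with*
$$\Big\|\sum_j(t_j-v_j)x_j\Big\|\le r_k:=6\,\mathsf C_{\rm ex}\sqrt k+\tfrac12 .$$

*Proof.* Subtract an integer vector so that $t\in[0,1)^k$. Suppose its support $J$ has size $s\ge2$. Consider the instance
$$\mathcal X=\operatorname{conv}(\{0\}\cup\{x_j:j\in J\}),\qquad f(x)=\Big\|x-\frac1s\sum_jt_jx_j\Big\|,$$
with an LMO that always returns one of the listed points. Its optimal value is zero.

Take $T=\lfloor s/2\rfloor\ge s/3$. Every output of a $T$-step method is a nonnegative combination of at most $T$ of the $x_j$. By the definition of $\mathsf C_{\rm ex}$, some $t'$ with at most $s/2$ nonzero entries satisfies
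$$\Big\|\sum_j(t_j-t_j')x_j\Big\|\le\frac{s\,\mathsf C_{\rm ex}}{\sqrt T}\le\mathsf C_{\rm ex}\sqrt{3s}.$$

Repeat with the fractional part of $t'$. When one coordinate remains, round it at cost at most $1/2$. The earlier costs sum to at most $\mathsf C_{\rm ex}\sqrt{3k}/(1-2^{-1/2})\le6\,\mathsf C_{\rm ex}\sqrt k$. ∎

**Lemma A.4.** *Every finite family $(h_j)$ in $E^*$ satisfies*
$$\mathbb E\Big\|\sum_j\gamma_jh_j\Big\|_*\le(11\,\mathsf C_{\rm st}+3)\Big(\sum_j\|h_j\|_*^2\Big)^{1/2}.$$

*Proof.* Let $\tau$ be the supremum of $m^{-1/2}\,\mathbb E\|\sum_{i\le m}\sigma_ig_i\|_*$ over all $m$ and all $g_i\in B_*$. It is finite because $E$ is finite-dimensional. Choose a family attaining at least $3\tau/4$. If $m\le3$, then $\tau\le3$.

Otherwise put $T=\lfloor m/4\rfloor\ge m/7$. Draw the signs at random, and take $\mathcal X=B$ and $f(x)=\frac1m\sum_i\sigma_i\langle g_i,x\rangle$. The oracle returns $\sigma_ig_i$ for a uniformly random $i$. The expected optimal value is at most $-3\tau/(4\sqrt m)$.

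The set $J$ of sampled indices is independent of the signs, and the output is independent of the unsampled signs. Therefore
$$\mathbb Ef(\hat x)\ge-\frac1m\mathbb E\Big\|\sum_{i\in J}\sigma_ig_i\Big\|_*\ge-\frac{\tau\sqrt T}m\ge-\frac\tau{2\sqrt m}.$$
Thus $\mathsf C_{\rm st}/\sqrt T\ge\tau/(4\sqrt m)$, which gives $\tau\le11\,\mathsf C_{\rm st}$.

Now normalize $\sum_j\|h_j\|_*^2=1$. Apply the definition of $\tau$ to $\lfloor m\|h_j\|_*^2\rfloor$ copies of each $h_j/\|h_j\|_*$, padded with zeros. As $m\to\infty$, the central limit theorem and Fatou's lemma give $\mathbb E\|\sum_j\gamma_jh_j\|_*\le\tau$. ∎

*Proof of Theorem 2.* Let $u_1,\dots,u_k$ be disjoint unit vectors, and put $A=\|\sum_ju_j\|$.

*Upper estimate.* Apply Lemma A.3 with every $t_j=1/2$. Since $|t_j-v_j|\ge1/2$, monotonicity gives $A\le2r_k\le(12\,\mathsf C_{\rm ex}+1)\sqrt k$.

*Lower estimate.* If $k\le3$, then $A\ge1\ge\sqrt k/2$. Otherwise put $T=\lfloor k/4\rfloor$. Choose $g_i\in B_*$ with $\langle g_i,u_j\rangle=\delta_{ij}$, by restricting a norming functional of $u_i$ to its support. Take $\mathcal X=B$ and, with random signs,
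$$f(x)=\max_i\ \sigma_i\langle g_i,x\rangle .$$
The point $-\sum_i\sigma_iu_i/A$ shows that $\min_Bf\le-1/A$.

At a query $x$, rank the $2k$ pairs $(i,\pm)$ by decreasing value of $\pm\langle g_i,x\rangle$, with a fixed rule for ties. The oracle returns $\sigma_ig_i$ for the first pair whose sign equals $\sigma_i$. Simulate it by scanning the list and revealing signs when needed. Each newly revealed sign ends the scan with probability $1/2$. So at most $2T\le k/2$ signs are revealed in expectation.

With probability at least $1/2$, some sign stays hidden. Conditionally on that event, $f(\hat x)\ge0$ with probability at least $1/2$. The expected gap is therefore at least $1/(4A)$. Since $T\ge k/7$, we get $A\ge\sqrt k/(11\,\mathsf C_{\rm ex})$. This proves the bound on $H$.

*Concavity.* Given $x_j$, choose $h_j$ with $\|h_j\|_*=\|x_j\|$ and $\langle h_j,x_j\rangle=\|x_j\|^2$. Coordinatewise Cauchy–Schwarz gives
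$$\sum_j\|x_j\|^2\le\Big\|\Big(\sum_jh_j^2\Big)^{1/2}\Big\|_*\ \Big\|\Big(\sum_jx_j^2\Big)^{1/2}\Big\|.\tag{10}$$
Also $(\sum_jh_j^2)^{1/2}=\sqrt{\pi/2}\;\mathbb E|\sum_j\gamma_jh_j|$ coordinatewise. Jensen's inequality and Lemma A.4 yield $Q\le\sqrt{\pi/2}\,(11\,\mathsf C_{\rm st}+3)\le14\,\mathsf C_{\rm st}+4$. ∎

### A.6 Proof of Theorem 3

Assume the matrix $A=(\langle g_i,x_j\rangle)$ is nonsingular. Define
$$U=\Big\{t\in\mathbb R^k:\Big\|\sum_jt_jx_j\Big\|\le r_k\Big\},\qquad V=\{(\langle g_i,x\rangle)_{i\le k}:x\in B\}.$$
By Lemma A.3, the integer translates of $U$ cover $\mathbb R^k$. As in the volume argument of [25], this gives $\operatorname{vol}U\ge1$. Since $AU\subseteq r_kV$,
$$|\det A|^{1/k}\le r_k(\operatorname{vol}V)^{1/k}.$$
Urysohn's inequality and Lemma A.4 give
$$\Big(\frac{\operatorname{vol}V}{\operatorname{vol}B_2^k}\Big)^{1/k}\le\frac{\mathbb E\|\sum_i\gamma_ig_i\|_*}{\mathbb E\|\gamma\|_2}\le C(1+\mathsf C_{\rm st}),$$
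where $B_2^k$ is the Euclidean unit ball. Since $(\operatorname{vol}B_2^k)^{1/k}\le C/\sqrt k$, we conclude that $|\det A|^{1/k}\le D:=C(1+\mathsf C_{\rm st})^2$.

For the second claim we use the following theorem [26]. Suppose a real matrix $(A_{ij})$ has rank $n$, and for every $k$ its $k\times k$ minors have absolute value at most $D^k$. Then $A_{ij}=\langle\alpha_i,\beta_j\rangle$ for vectors with $\|\alpha_i\|_2\le1$ and $\|\beta_j\|_2\le CD\log(2n)$.

Apply it to finite families $(x_j)\subset B$ and $(g_i)\subset B_*$ whose convex hulls contain $B/2$ and $B_*/2$. Define
$$|x|=\min\{\|\beta\|_2:\ \langle\alpha_i,\beta\rangle=\langle g_i,x\rangle\text{ for all }i\}.$$
The system is solvable because the $x_j$ span $E$, and its least-norm solution is linear in $x$. Moreover,
$$\|x\|/2\le\max_i\langle g_i,x\rangle\le|x|\le2\|x\|\max_j\|\beta_j\|_2 .$$
So $|\cdot|$ is a Euclidean norm, and $d(E)\le CD\log(2n)$. ∎

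### A.7 Proof of Theorem 4

Let the norm be symmetric. Bounded dimensions are covered by the constant $C$, so assume $n$ is large. Lemma A.2 with $m=\lceil\log_2n\rceil$ gives a set $I$ with $|I|\le n/2$ and $\kappa_{I^c}(n)\le66H^7$.

By symmetry, every vector with at most $\lceil n/2\rceil$ nonzero entries has norm within a factor $66H^7$ of its Euclidean norm. Splitting a general vector in half loses a further factor $\sqrt2$. Theorem 2 now gives the claim.

A unitarily invariant norm is a symmetric norm $\Phi$ of the singular values. On diagonal matrices, it and its dual equal $\Phi$ and $\Phi_*$. The upper and lower estimates in Appendix A.5 therefore apply with diagonal $u_j$ and $g_j$. They give $H(\Phi)\le12\,\mathsf C_{\rm ex}(E)+2$, and the preceding argument applies to $\Phi$.

For $\Phi=\ell_p^n$, the coordinate vectors give $H(\Phi)\ge n^{|1/p-1/2|}$. Comparison with the Euclidean or Frobenius norm gives $d(E)\le n^{|1/p-1/2|}$. Inequality (1) supplies the matching upper bound. ∎

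### A.8 Proof of Theorem 5

We verify the properties of the Tsirelson norm that we need. The absolute norms $\nu_r$ increase with $r$ and are bounded by $\|\cdot\|_1$. Their limit $\nu$ is a fixed point of the recursion. Induction on $r$ gives
$$\nu(x)\le\nu_r(x)+2^{-r}\|x\|_1 .\tag{11}$$
The inequality $(x+y)^2\le x^2/t+y^2/(1-t)$, optimized over $t\in(0,1)$ after applying $\nu$, shows that $N$ is a norm. It is absolute, and $N(e_i)=1$.

*Bounded constants.* The triangle inequality for $\nu$ gives
$$N\Big(\Big(\sum_jh_j^2\Big)^{1/2}\Big)^2\le\sum_jN(h_j)^2 .\tag{12}$$
Together with (10), this implies $Q(\mathcal T_n^*)\le1$.

For $k$ disjoint unit vectors, (12) gives $N(\sum_ju_j)\le\sqrt k$. Put $m=\lceil k/2\rceil$. At most $m-1$ of these vectors meet $\{1,\dots,m-1\}$, so at least $m$ are supported on $\{m,m+1,\dots\}$. The recursion then gives $N(\sum_ju_j)^2\ge m/2\ge k/4$.

Hence $H(\mathcal T_n)\le2$, and Lemma A.1 gives $H(\mathcal T_n^*)\le4$. By Theorem 1, both $\mathsf C_{\rm st}(\mathcal T_n^*)$ and $\mathsf C_{\rm ex}(\mathcal T_n)$ are bounded.

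*Unbounded constants.* We claim that for each $r$ there are finitely supported probability vectors $p$, supported arbitrarily far out, with $\nu_r(p)$ arbitrarily small. Uniform vectors prove this for $r=0$.

Assume the claim for $r$, and fix $L$. Choose probability vectors $p_1,\dots,p_L$ with successive supports, starting as far out as desired. If $n_l$ is the last index in the support of $p_l$, require $\nu_r(p_{l+1})\le1/(Ln_l)$. Put $p=\frac1L\sum_lp_l$.

Given disjoint $S_1,\dots,S_m\subseteq\{m,m+1,\dots\}$, consider the contribution $\sum_j\nu_r((p_l)_{S_j})$ of each $p_l$. It is zero if $n_l<m$. It is at most $1$ for the first $l$ with $n_l\ge m$. For each later $l$, it is at most $m\nu_r(p_l)\le1/L$. The contributions sum to at most $2$, and $\|p\|_\infty\le1/L$. So $\nu_{r+1}(p)\le1/L$, proving the claim.

By (11), there are finitely supported probability vectors with $\nu(p)$ arbitrarily small. Once $\{1,\dots,n\}$ contains the support of $p$, the family $x_i=\sqrt{p_i}\,e_i$ gives $Q(\mathcal T_n)\ge\nu(p)^{-1/2}$. Thus $Q(\mathcal T_n)\to\infty$, and Theorem 2 gives $\mathsf C_{\rm st}(\mathcal T_n)\to\infty$. Finally, (1) yields
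$$d(\mathcal T_n^*)=d(\mathcal T_n)\ge\mathsf C_{\rm st}(\mathcal T_n)/40\to\infty .\qquad∎$$
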